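# The Function-Counting Theorem for Multilayer Threshold Networks: Exact Minimum, Extremal Domains and the Role of the Second Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Function-Counting Theorem is extended to feed-forward networks with a first hidden layer of $h$ threshold neurons and $s$ input connections. If the upper layers can compute parity, the least number of dichotomies implemented on $N$ points in general position is exactly $2\sum_{i\le s}\binom{N-1}{i}$. Cover's capacity, in the probability-one sense, is therefore exactly $2(s+1)$. For a fully connected first layer with $n\ge2$ inputs, $h\ge2$ and $N\ge\max(nh+2,2n+3)$, the parity network attains the minimum precisely on projectively cyclic domains, and a quantitative version of this statement holds. The assumption on the upper layers cannot simply be dropped. Two neurons forming the only hidden layer have capacity at most $(14/5+o(1))n$, and a fixed second hidden layer raises it to $4n+2$.

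## 1 Introduction

A threshold neuron with $n$ inputs and a bias implements the same number of dichotomies on every set of $N$ points in general position, and this number is at least half of all dichotomies exactly when $N\le 2(n+1)$ [6]. In a multilayer network the number depends on the domain, as Mitchison and Durbin observed [13]. The counterpart of Cover's theorem is then the number of dichotomies that is guaranteed on every domain in general position. This number determines the capacity that Kowalczyk [8] used to compare networks with fixed hidden units (*FHU-networks*) against networks with variable ones. He recorded the multilayer counting theorem as an open problem, and the question is recalled in [15].

For $h$ threshold neurons in the first hidden layer, Baum [3] and Sakurai [14] showed how to implement every dichotomy of about $nh$ points. Kowalczyk [8, 9] found a family of domains, of positive probability, on which the count is exactly $2\sum_{i\le nh}\binom{N-1}{i}$, whatever the upper layers. These results place the capacity between $nh+1$ and $2(nh+1)$ [10]. The later estimates in [2, 15] hold up to constant or logarithmic factors.

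We show that Kowalczyk's count is a lower bound on every domain in general position, provided the upper layers can compute parity. For such networks this gives the exact minimum and the exact capacity at every width and dimension. For fully connected first layers we then identify the extremal domains, apart from the smallest sizes. Finally we show that the theorem is false for a single hidden layer of two neurons. Single hidden layers of three or more neurons are not settled here.

## 2 Statement of the main results

Let $X\subset\mathbf R^n$ have $N$ points, and let $\theta(t)=1$ for $t\ge0$ and $\theta(t)=0$ otherwise. The first hidden layer consists of $h$ threshold neurons

$$z_j(x)=\theta\Big(b_j+\sum_{k\in I_j}w_{jk}x_k\Big)\qquad(1\le j\le h),$$

where $I_j$ is a prescribed non-empty set of $n_j$ inputs and $b_j,w_{jk}$ are adjustable. The number of input connections is $s=n_1+\dots+n_h$. The layer is *fully connected* if every $n_j=n$.

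A *threshold network* computes $F(x)=G(z_1(x),\dots,z_h(x))$, where $G$ ranges over the functions available to its upper layers. It *implements* the dichotomy $(X_-,X_+)$ if, for some weights, $F<0$ on $X_-$ and $F>0$ on $X_+$. We write $D(X)$ for the number of implemented dichotomies.

The *parity network* has the single upper function

$$G(z)=\sum_{r=1}^h(-1)^{r-1}\theta(z_1+\dots+z_h-r)-\tfrac12, \tag{1}$$

which is positive exactly when $z_1+\dots+z_h$ is odd. A network *can compute parity* if one of its upper functions has the same signs as (1). Thus a second hidden layer of $h$ threshold neurons suffices, and no weight above the first layer needs to be adjustable.

The domain $X$ is in *general position* if, for each $j$, any $n_j+1$ or fewer of its points have affinely independent projections to the coordinates $I_j$. As in [8], put

$$C(N,s)=2\sum_{i=0}^{s}\binom{N-1}{i}.$$

### 2.1 Function counting and capacity

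**Theorem 1** *(a) If a threshold network can compute parity, then $D(X)\ge C(N,s)$ for every $N$-point domain $X$ in general position.*

*(b) For any threshold network and any non-empty open $U\subset\mathbf R^n$, there is a non-empty open family of $N$-point domains $X\subset U$ in general position with $D(X)\le C(N,s)$.*

Part (a) is the new assertion. Part (b) comes from the construction of Sakurai and Kowalczyk [14, 8, 9], and its short proof is included for completeness.

Let the points of $X$ be drawn independently from a density that is positive on some non-empty open set. *Cover's capacity* is the largest $N$ for which $D(X)\ge2^{N-1}$ with probability 1 [8]. This is a guarantee for almost all domains, and typical domains may do better.

**Corollary 2** *A threshold network that can compute parity has Cover's capacity exactly $2(s+1)$. With a fully connected first layer this is $2(nh+1)$.*

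### 2.2 Extremal domains

Write $v_x=(1,x)\in\mathbf R^{n+1}$. Call $X$ *projectively cyclic* if there are a numbering $x_1,\dots,x_N$ and signs $\sigma_1,\dots,\sigma_N$ such that all determinants

$$\det(\sigma_{i_0}v_{x_{i_0}},\dots,\sigma_{i_n}v_{x_{i_n}})\qquad(i_0<\dots<i_n)$$

have the same non-zero sign. Points on the curve $(t,t^2,\dots,t^n)$ are examples. In the plane, the projectively cyclic sets are the projective images of vertex sets of convex polygons. In general they are the realizations of reorientations of the alternating oriented matroid [4].

**Theorem 3** *Let the first layer be fully connected, with $n\ge2$ and $h\ge2$, and put $q=\max(nh+2,\,2n+3)$. Let $X$ be in general position with $N\ge q$.*

*(a) The parity network has $D(X)=C(N,nh)$ if and only if $X$ is projectively cyclic.*

*(b) If a proportion $p$ of the $q$-point subsets of $X$ are not projectively cyclic, then every network that can compute parity has*

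$$D(X)\ \ge\ C(N,nh)+\frac{2p}{(nh+1)\binom{q}{nh}}\binom{N-1}{nh}.$$

For fixed $n$ and $h$ we have $C(N,nh)\sim2\binom{N-1}{nh}$ as $N\to\infty$. Hence the count can be asymptotically minimal only if almost all $q$-point subsets are projectively cyclic. At the smallest size, Theorem 3 describes exactly when Sakurai's bound of $nh+1$ points can be exceeded by the parity network.

**Corollary 4** *Let $n\ge2$ and $h\ge3$. The fully connected parity network implements every dichotomy of a set of $nh+2$ points in general position if and only if the set is not projectively cyclic.*

### 2.3 One hidden layer

**Theorem 5** *Consider the fully connected network $F=c_0+c_1z_1+c_2z_2$ with all weights adjustable. For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $N\ge(14/5+\epsilon)n$, then every non-empty open subset of $\mathbf R^n$ contains a non-empty open family of $N$-point domains in general position with*

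$$D(X)\le e^{-cN}\,2^N.$$

The capacity of this network therefore lies between $2n+2$, which one neuron already achieves, and $(14/5+o(1))n$. By Corollary 2, the same two neurons followed by the fixed layer (1) have capacity $4n+2$.

## 3 Proofs

We identify a dichotomy with the vector $y\in\mathbf F_2^X$ that equals 1 on $X_+$. Let $K\subset\mathbf F_2^X$ be the set of dichotomies implemented by the parity network. A network that can compute parity implements all of $K$.

After a slight increase of its bias, a neuron has the same outputs on $X$ and its affine function has no zero on $X$. Negating this function complements the outputs. Hence $K$ is closed under complementation.

### 3.1 Cubes of dichotomies

Fix a point $o\in X$ and put $X'=X\setminus\{o\}$. For $S\subset X'$, an *$S$-cube* is the set of all $y\in\mathbf F_2^X$ that agree outside $S$ with a given vector $r$ satisfying $r(o)=0$.

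For $b=0$, the next lemma follows from the reverse Sauer inequality of Bollobás and Radcliffe [5]. We prove it by a leading-monomial argument of the kind used in [1], which also gives the extra term.

**Lemma 6** *Let $L\subset\mathbf F_2^X$ be closed under complementation and contain an $S$-cube for every $S\subset X'$ with $|S|\le s$. Suppose that for $b$ sets $S\subset X'$ of size $s$ it contains two different $S$-cubes. Then*

$$|L|\ge C(N,s)+\frac{2b}{s+1}.$$

**Proof.** Put $L_0=\{y\in L:y(o)=0\}$, so that $|L|=2|L_0|$. For $f:L_0\to\mathbf F_2$ and $T\subset X'$ define

$$\hat f(T)=\sum_{y\in L_0}f(y)\prod_{x\in T}y(x)\in\mathbf F_2.$$

Order the subsets of $X'$ so that smaller sets come first. If $\hat f\ne0$, call the first $T$ with $\hat f(T)\ne0$ the *leading set* of $f$. Functions with different leading sets are linearly independent. Thus $|L_0|$ is at least the number of leading sets that occur.

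If $f$ is the indicator of the $S$-cube given by $r$, then

$$\hat f(T)=2^{|S\setminus T|}\prod_{x\in T\setminus S}r(x). \tag{2}$$

This vanishes in $\mathbf F_2$ unless $S\subset T$, and it equals 1 for $T=S$. So every set of size at most $s$ is a leading set.

Now let $f$ be the sum of the indicators of two different $S$-cubes, given by $r$ and $r'$, with $|S|=s$. By (2), $\hat f$ vanishes on all sets of size at most $s$. Also $\hat f(S\cup\{x\})=r(x)+r'(x)$, which is non-zero for some $x\in X'\setminus S$. The leading set of $f$ therefore has size $s+1$ and contains $S$. One such set contains only $s+1$ subsets of size $s$, so at least $b/(s+1)$ further leading sets occur. Q.E.D.

**Lemma 7** *Let $X$ be in general position, and let $S\subset X$ be a disjoint union of sets $S_j$ with $|S_j|\le n_j$. There are affine functions $\ell_j$ of the inputs $I_j$ whose zero sets in $X$ are exactly the $S_j$. For any such functions, $K$ contains every $y$ with*

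$$y(x)=\sum_{j=1}^h\theta(\ell_j(x))\pmod 2\qquad(x\in X\setminus S). \tag{3}$$

**Proof.** For $x\notin S_j$, the projections of $S_j\cup\{x\}$ are affinely independent. Among the affine functions vanishing on $S_j$, those that also vanish at $x$ thus form a proper subspace. Choose $\ell_j$ outside these finitely many subspaces.

Let $y$ satisfy (3). At a point $x\in S_j$, all $\ell_i$ with $i\ne j$ are non-zero. Exactly one output of neuron $j$ at $x$ therefore gives the parity $y(x)$. By affine independence, there is an affine function $g_j$ of the inputs $I_j$ that has the required sign at each point of $S_j$. For small $\eta>0$, the functions $\ell_j+\eta g_j$ produce these outputs and preserve every non-zero sign of the $\ell_j$. They implement $y$. Q.E.D.

### 3.2 Proof of Theorem 1 and Corollary 2

(a) Every $S\subset X'$ with $|S|\le s$ can be split as in Lemma 7. Complementing if necessary to obtain the value 0 at $o$, we find an $S$-cube in $K$. Lemma 6 gives $|K|\ge C(N,s)$.

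(b) We use the following standard fact.

> $(*)$ Suppose that vectors $u_1,\dots,u_N\in\mathbf R^{m+1}$ have all determinants $\det(u_{i_0},\dots,u_{i_m})$, $i_0<\dots<i_m$, of the same non-zero sign. Then a linear functional that vanishes at no $u_i$ changes sign at most $m$ times along the sequence.

Indeed, by Cramer's rule any $m+2$ of the vectors satisfy a linear relation whose coefficients alternate in sign. The functional cannot also alternate on them.

Take $x_i=(t_i,t_i^2,\dots,t_i^n)$ with $0<t_1<\dots<t_N$. Generalized Vandermonde determinants are positive. So this domain is in general position, and for each $j$ the vectors $(1,(x_i)_{I_j})$ satisfy the hypothesis of $(*)$ with $m=n_j$. These properties survive translations, positive dilations and small perturbations. They therefore hold for an open family of domains inside $U$.

On such a domain, neuron $j$ changes its output at most $n_j$ times. Whatever $G$ is, the sign of $F$ changes at most $s$ times. There are exactly $C(N,s)$ sign sequences with at most $s$ changes. Q.E.D.

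For Corollary 2, a random domain is in general position with probability 1, and it belongs to the family in (b) with positive probability. Hence $D(X)\ge2^{N-1}$ holds with probability 1 exactly when $C(N,s)\ge2^{N-1}$. This inequality is equivalent to $N\le2s+2$. Q.E.D.

### 3.3 Proof of Theorem 3 and Corollary 4

For distinct points of $X$ put $\chi(x_0,\dots,x_n)=\operatorname{sgn}\det(v_{x_0},\dots,v_{x_n})$. Let $B\subset X$ have $n$ points and let $x,y\notin B$. The product $\chi(B,x)\chi(B,y)$ does not depend on the order of $B$. It is $+1$ exactly when $x$ and $y$ lie on the same side of the hyperplane through $B$.

Call a set $S\subset X$ of $nh$ points *ambiguous* if, for some $x,y\in X\setminus S$, the sign

$$\prod_{j=1}^h\chi(S_j,x)\,\chi(S_j,y) \tag{4}$$

takes both values as $(S_1,\dots,S_h)$ runs over the partitions of $S$ into sets of size $n$. The sign (4) records whether the values (3) at $x$ and $y$ agree. By Lemma 7, if $S$ is ambiguous then $K$ contains two different $S$-cubes, for every choice of $o\notin S$.

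**Proposition 8** *Under the assumptions of Theorem 3, a domain with no ambiguous subset is projectively cyclic.*

**Proof.** *Step 1: all projections to a line agree.* For a set $A$ of $n-1$ points and distinct $a,b,x,y\notin A$, define

$$\rho_A(a,b;x,y)=\chi(A,a,x)\,\chi(A,a,y)\,\chi(A,b,x)\,\chi(A,b,y).$$

The quotient of $\mathbf R^{n+1}$ by the span of $\{v_u:u\in A\}$ is a plane. By general position, the points of $X\setminus A$ determine distinct points of the associated projective line, which is a circle. We call this the *projection from $A$*. The number $\rho_A$ is the sign of a cross-ratio. It equals $-1$ exactly when $\{a,b\}$ separates $\{x,y\}$ on the circle.

Let $A$ and $B$ be disjoint sets of $n-1$ points avoiding $a,b,x,y$. Since $N\ge nh+2$, we can choose $h-2$ further disjoint sets of $n$ points among the remaining ones. Use them to complete each of the two pairs

$$(A\cup\{a\},\,B\cup\{b\})\qquad\text{and}\qquad(A\cup\{b\},\,B\cup\{a\})$$

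to a partition of the same set $S$. The two signs (4) are equal, and their product is $\rho_A\rho_B$. Hence $\rho_A=\rho_B$.

Suppose next that $A$ and $A'$ differ in one point. Then $A\cup A'\cup\{a,b,x,y\}$ has $n+4$ points. Since $N\ge2n+3$, some set $B$ of $n-1$ points avoids it, and $\rho_A=\rho_B=\rho_{A'}$. Repeated exchanges show that $\rho_A$ does not depend on $A$. We denote it by $\rho$.

*Step 2: a common order.* Fix $\omega\in X$. For distinct $a,b,c\ne\omega$, say that $b$ is *between* $a$ and $c$ if $\rho(a,c;b,\omega)=-1$.

Let $Y\subset X\setminus\{\omega\}$ have at most five points. Since $N-6\ge n-1$, we can project from a set disjoint from $Y\cup\{\omega\}$ and cut the circle at $\omega$. This gives a linear order on $Y$ with the betweenness relation just defined. A linear order is determined up to reversal by its betweenness relation.

Fix two points $y_1,y_2\ne\omega$. On every such $Y$ containing both, choose the order with $y_1<y_2$. By uniqueness, these orders are compatible with inclusion. Define the order of any two points $a,b$ by using $Y=\{y_1,y_2,a,b\}$. Any three points lie together with $y_1,y_2$ in one such $Y$. So we obtain a linear order on all of $X\setminus\{\omega\}$, with the given betweenness relation.

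Put $\omega$ last, and identify $X$ with $\{1,\dots,N\}$ in this order. Any four points, together with $\omega$, appear in this cyclic order, up to reversal, under a projection from a set avoiding them. Consequently

$$\rho(a,b;x,y)=\operatorname{sgn}\big((x-a)(y-a)(x-b)(y-b)\big). \tag{5}$$

*Step 3: the signs.* Put $\chi^*(i_0,\dots,i_n)=\operatorname{sgn}\prod_{l<m}(i_m-i_l)$. Replacing $\chi$ by $\chi^*$ in the definition of $\rho_A$ gives the right side of (5). Therefore $\phi=\chi\chi^*$, which is a function of unordered sets of $n+1$ points, satisfies

$$\phi(A,x,a)\,\phi(A,x,b)=\phi(A,y,a)\,\phi(A,y,b).$$

Thus, for sets $B$ of $n$ points avoiding $a$ and $b$, the product $\phi(B,a)\phi(B,b)$ is unchanged when one point of $B$ is exchanged. It is a constant $\tau(a,b)$.

Taking $B$ disjoint from $a,b,c$ gives $\tau(a,b)\tau(b,c)\tau(a,c)=1$. Hence $\tau(a,b)=\sigma_a\sigma_b$ for suitable signs $\sigma_a$. For sets $E$ of $n+1$ points, the product $\phi(E)\prod_{a\in E}\sigma_a$ is then unchanged by an exchange, so it is constant. Since $\chi^*=1$ on increasing tuples, $X$ is projectively cyclic. Q.E.D.

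We now prove part (a) of Theorem 3. If $X$ is not projectively cyclic, Proposition 8 supplies an ambiguous set $S$. Choosing $o\notin S$ in Lemma 6 gives $|K|>C(N,nh)$.

Conversely, let $X$ be projectively cyclic. By $(*)$, the sign sequence of each neuron, multiplied termwise by $\sigma_i$, has at most $n$ changes. The output sequence of the parity network, multiplied termwise by $\sigma_i^h$, then has at most $nh$ changes. So $|K|\le C(N,nh)$, and Theorem 1 gives equality.

For part (b), apply Proposition 8 to each $q$-point subset that is not projectively cyclic. Each contains an ambiguous set, which is also ambiguous in $X$. Choose a uniformly random $q$-point subset and then a uniformly random $nh$-point subset of it. The result is uniformly distributed among the $nh$-point subsets of $X$, and it is ambiguous with probability at least $p/\binom q{nh}$.

Averaging over $o$, we find a point $o$ avoided by at least $p\binom{N-1}{nh}/\binom q{nh}$ ambiguous sets. Lemma 6 gives the stated bound. Q.E.D.

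For Corollary 4, note that $q=nh+2$ when $h\ge3$, and that $C(N,nh)=2^N-2$ when $N=nh+2$. Since $|K|$ is even, it exceeds this number only if it equals $2^N$. Apply Theorem 3(a). Q.E.D.

### 3.4 Proof of Theorem 5

*The domain.* We use a configuration of the type studied by Lawrence and Weinberg [11]. Put $\sigma_i=(-1)^i$ and

$$x_i=\sigma_i\,(t^{i},t^{2i},\dots,t^{ni})\qquad(1\le i\le N).$$

For $i_0<\dots<i_n$, the determinant of the vectors $v_{x_{i_l}}$ is a polynomial in $t$. By the rearrangement inequality, its unique term of highest degree is the diagonal product. For sufficiently large $t$ we therefore have

$$\operatorname{sgn}\det(v_{x_{i_0}},\dots,v_{x_{i_n}})=\sigma_{i_1}\cdots\sigma_{i_n}\qquad(i_0<\dots<i_n). \tag{6}$$

Only (6) is used below. It implies general position and survives translations, positive dilations and small perturbations. So it holds for an open family of domains in any non-empty open set.

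*One neuron.* Let $u_i\in\{-1,1\}$ be the sign at $x_i$ of an affine function with no zero on $X$. Let $T$ be the first index with $u_T\ne u_1$, and put $T=N+1$ if there is none. We claim that

$$a_i=\sigma_iu_i\ \text{ changes sign at most }n-1\text{ times on }[T,N]. \tag{7}$$

Otherwise $a$ alternates along some indices $T=i_1<\dots<i_{n+1}$. Put $i_0=1$ and $P=\sigma_{i_1}\cdots\sigma_{i_{n+1}}$. By Cramer's rule and (6), there is a relation $\sum_{m=0}^{n+1}\lambda_mv_{x_{i_m}}=0$ with

$$\operatorname{sgn}\lambda_0=P\sigma_{i_1},\qquad \operatorname{sgn}\lambda_m=(-1)^mP\sigma_{i_m}\quad(m\ge1).$$

Since $u_{i_0}=-u_{i_1}$, all the products $\lambda_mu_{i_m}$ have the sign $-Pa_{i_1}$. Applying the affine function to the relation gives a contradiction. This proves (7).

*Regular subsets.* For $Y\subset\{1,\dots,N\}$ and an interval $J$ of indices, a *gap* is a pair $i<i'$ of consecutive elements of $Y\cap J$. Its length is $i'-i$. Define three counts:

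- $e(J)$ is the number of pairs $i,i+1\in J$ that are both in $Y$ or both outside it;
- $f(J)$ is the number of gaps of odd length;
- $g(J)$ is the number of gaps of length other than 2.

For a uniformly random $Y$, the expected number of gaps of length $d$ is $\max(|J|-d,0)\,2^{-d-1}$. Up to an absolute additive constant, the three expectations are therefore $|J|/2$, $|J|/3$ and $3|J|/8$.

Call $Y$ *$\delta$-regular* if, on every interval, the three counts are within $\delta N$ of these values. Changing the membership of one index changes each count by at most 2. McDiarmid's inequality [12] then bounds the probability that a count deviates from its mean by $r$ or more by $2\exp(-r^2/(2N))$. For fixed $\delta>0$ and large $N$, the proportion of sets that are not $\delta$-regular is thus at most

$$6N^2\exp(-\delta^2N/8). \tag{8}$$

*Two neurons.* A linear threshold function of two bits is neither parity nor its complement. So in every implemented dichotomy one of the two classes has the form

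$$Y=\{i:u_i=u_i'=1\},$$

where $u,u'$ are the sign sequences of two affine functions, possibly constant. We show that such a $Y$ is not $\delta$-regular if $\delta$ is small enough in terms of $\epsilon$.

Let $T,a$ and $T',a'$ be associated with $u$ and $u'$ as in (7), with $T\le T'$. Put $J_2=[T',N]$.

- If $u_1'=1$, put $J_0=[1,T)$ and $J_1=[T,T')$.
- If $u_1'=-1$, put $J_0=[1,T')$ and $J_1=\emptyset$.

In both cases membership in $Y$ is constant on $J_0$. On $J_1$ it is equivalent to $u_i=1$. Since $\sigma$ alternates, $a$ has exactly $e(J_1)$ changes on $J_1$.

Consider a gap $i<i'$ in $J_2$. Both $a$ and $a'$ agree with $\sigma$ at its ends. If its length is odd, both sequences change sign within it. If its length is even and at least 4, then $i+2\notin Y$. One of $a,a'$ then equals $-\sigma_i$ at $i+2$, and so changes sign at least twice within the gap. By (7),

$$e(J_1)+f(J_2)\le n-1,\qquad e(J_1)+2g(J_2)\le2(n-1). \tag{9}$$

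Suppose that $Y$ is $\delta$-regular. From $e(J_0)\ge|J_0|-1$ we obtain $|J_0|\le2\delta N+2$. Adding three times the first inequality in (9) to twice the second gives

$$
\begin{aligned}
7(n-1)&\ge5e(J_1)+3f(J_2)+4g(J_2)\\
&\ge\tfrac52\big(|J_1|+|J_2|\big)-12\delta N\\
&\ge\big(\tfrac52-17\delta\big)N-5.
\end{aligned}
$$

For sufficiently small $\delta=\delta(\epsilon)$ this contradicts $N\ge(14/5+\epsilon)n$.

Hence $D(X)/2^N$ is at most twice the quantity (8). This is at most $e^{-cN}$ for $c=\delta^2/16$ and all sufficiently large $n$. Q.E.D.

## 4 Discussion of results

An FHU-network with $k$ suitably chosen hidden units has capacity $2k$ [6, 8]. By Theorem 1, a threshold network with $s$ input connections that can compute parity is guaranteed exactly as many dichotomies as such an FHU-network with $s+1$ adjustable weights. Its $h$ biases are adjustable too, but each neuron has one redundant scale factor. The comparison in [8] was obtained on a family of domains of positive probability. For networks that can compute parity, it is now established for the probability-one capacity.

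On the domains used in [8, 9], layers above the first have no effect on the count. Theorem 5 shows that this conclusion does not extend to the guaranteed count. With two first-layer neurons in high dimension, two additional fixed neurons increase the capacity by a factor of at least $10/7-o(1)$.

Theorems 1 and 3 parallel two classical results of Castelnuovo [7]. Points in general position in projective $n$-space impose at least $\min(N,nh+1)$ conditions on forms of degree $h$. If at least $2n+3$ such points impose only $2n+1$ conditions on quadrics, they lie on a rational normal curve. The device of covering points in groups of $n$ by hyperplanes is his, as well as Baum's [3]. The comparison of projections in Proposition 8 is modelled on Steiner's construction of that curve. Here only signs are compared, and the result is an exact count of dichotomies.

Three questions remain open.

- The capacity of the network in Theorem 5 is only bracketed.
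- It is not decided whether Theorem 1(a) holds for a single hidden layer of $h\ge3$ neurons.
- The proof of Theorem 1(a) counts the implementable dichotomies, but gives no polynomial-time procedure for loading a given one.
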